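\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz-cd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Seq}{\mathsf{Seq}}
\newcommand{\After}{\mathsf{After}}
\newcommand{\Before}{\mathsf{Before}}
\newcommand{\Hist}{\mathrm{Hist}}
\newcommand{\on}{\mathsf{on}}
\newcommand{\off}{\mathsf{off}}

\title{Universality of Switch Equivalence and Undecidability of\\ Causal Equivalence for Rewriting with Merging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how the steps of a graph rewriting history can be reordered when rules may merge nodes and steps are exchanged by the classical local Church--Rosser switch. For linear double-pushout rules, the possible orders are the linear extensions of a partial order. We show that one fixed rule, which neither deletes nor clones, is universal: once auxiliary steps are hidden, every non-empty set of linear orders that is connected under adjacent transpositions is the set of reorderings of some history. It is PSPACE-complete to decide whether two histories of this rule are switch equivalent, and whether one step must precede another. Such a rule exists for reversible sesqui-pushout rewriting of sets with monic instances, for graphs with monic or arbitrary instances, and for simple graphs with monic instances on histories whose switches are all unique. We then let a step cancel with its reverse, as in an audit trail with rollback. We realize every finitely presented group as a retract of the group of histories of a finite-state reversible system on typed sets, whose only non-linear rules are one merging rule and its reverse. The resulting causal equivalence is therefore undecidable for one fixed system.
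\end{abstract}

\section{Introduction}

The aim of this work is to find out what a theory of \emph{causality} can say about a history of graph updates that may merge nodes. The question comes from the audit trails of Harmer and Oshurko \cite{HO}, which record the evolution of a graph, or of a hierarchy of graphs, as a sequence of reversible sesqui-pushout (SqPO) rewrites. Such a trail is undone from its end. To withdraw an earlier update and keep later ones, we must first move it past them, and \cite{HO} closes by asking for the theory of causality that this requires. For linear double-pushout (DPO) rules this theory is classical. The steps carry a partial order, and its linear extensions are exactly the reorderings obtained by \emph{switching} consecutive independent steps \cite{Kre,CMR,BCHKS}.

One might hope to accommodate merging by replacing the partial order with a richer structure. We prove three results that stand in the way of any general solution of this kind.
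\begin{enumerate}
\item[(1)] \emph{Universality} (Theorem~\ref{t:universal} and Corollary~\ref{c:all}). The orders in which a chosen set of steps can be performed form a set that is connected under adjacent transpositions. For one fixed merging rule, this trivial condition is the only one: every non-empty connected set of orders occurs.
\item[(2)] \emph{Intractability} (Theorem~\ref{t:pspace}). For that rule, both the equivalence of trails and the causal dependence of one step on another are PSPACE-complete. Unless $\mathrm{NP}=\mathrm{PSPACE}$, no polynomial-time computable structure characterizes equivalence by its isomorphism type.
\item[(3)] \emph{Undecidability} (Theorem~\ref{t:group} and Corollary~\ref{c:undecidable}). If a step may also cancel with its reverse, equivalence is undecidable for a fixed reversible system with finitely many states up to isomorphism.
\end{enumerate}

We prove (1) and (2) in three settings, with one rule for each. In the first, instances are monic and all steps are reversible, as audit trails require. In the second, instances may be monic or arbitrary, and in every switch one of the two steps merely reads the nodes they share. In the third, we use simple graphs and monic instances, and two steps can be switched in at most one way. There it is also PSPACE-complete to decide whether a single step can be withdrawn while all others are kept. The steps in the last two settings need not be reversible.

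All our lower bounds allow a step to be switched with another that merges one of its nodes. They say nothing about stricter notions of independence that declare every such pair dependent.

\subsection*{Related work}

SqPO rewriting was introduced in \cite{CHHK}. Its reversible variant, with a commutativity theorem for a revised notion of independence, is due to Danos et al.\ \cite{DHHS}. The composition of non-linear rewrites is treated in \cite{HO} and, in quasi-topoi, in \cite{BHK}. These results concern two steps at a time, whereas we study the reorderings of a whole trail.

The closest work is on DPO rules that merge. Habel, M\"uller and Plump \cite{HMP} observed that merging interferes with switching when instances must be injective. Baldan, Corradini and Gadducci \cite{BCG} model fusions by connected event structures, in which an event can have alternative causes and enabling is monotone. Baldan, Castelnovo, Corradini and Gadducci \cite{BCCG} show by examples that the classical characterization of switch equivalence through colimits fails, and that a step reading a merged node can be switched in two ways. They then recover much of the linear theory for a class of \emph{well-switching} systems. Two of our gadgets are built on these observations of \cite{HMP,BCCG}. We show that, without such a restriction, the behaviour is arbitrary and no efficient characterization is to be expected. We are not aware of earlier universality, PSPACE-hardness or undecidability results for these equivalences in graph rewriting.

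The use of PSPACE-hardness to exclude canonical representations follows Heijltjes and Houston \cite{HH}, who applied it to proofs in linear logic. Our reduction starts from the connectivity of Boolean solutions, studied by Gopalan et al.\ \cite{GKMP}. From them we also take the idea of adding auxiliary variables in a way that preserves connectivity.

The equivalence generated by switching and cancellation is the causal equivalence of reversible computation \cite{DK}. For the reversible local moves of Abrams and Ghrist \cite{AG}, it is homotopy in a non-positively curved cube complex. By contrast, programs with semaphores \cite{Zie} or shared variables \cite{FKL} can have arbitrary topology. Our construction for (3) walks on the faces of a simplicial complex, in the spirit of \cite{FKL}. The new point is that a single merging rule produces the required relations, with no guards or application conditions.

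\section{Preliminaries}

In this section we fix our conventions for rewriting, recall the notion of switch, and explain how our results apply to hierarchies.

\subsection{SqPO Rewriting and Trails}

Graphs are finite and directed. We consider both multigraphs and simple graphs, whose edges form a binary relation. A set is regarded as a graph without edges. A \emph{rule} is a span $r\colon L\leftarrow P\to R$, and a \emph{step} $\delta\colon G\Rightarrow H$ is a diagram
\begin{equation}\label{d:step}
\begin{tikzcd}
L \arrow[d,"m(\delta)"'] & P \arrow[l,"r^-"'] \arrow[r,"r^+"] \arrow[d] & R \arrow[d,"m^+(\delta)"]\\
G & G^- \arrow[l] \arrow[r] & H
\end{tikzcd}
\end{equation}
whose left square is a final pullback complement and whose right square is a pushout. The \emph{instance} $m(\delta)$ is monic unless stated otherwise. In simple graphs it need not be an induced embedding. The step is \emph{reversible} if Diagram~\ref{d:step}, read from right to left, is a step $\delta^{-1}$ for the reverse rule $r^{-1}$. On sets, and on typed sets, a step with a monic instance has the form $L\sqcup C\leftarrow P\sqcup C\to R\sqcup C$, so it is always reversible.

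A rule is \emph{left-linear} if $r^-$ is monic, and \emph{linear} if $r^+$ is monic too. For a left-linear rule, $G^-$ is a subgraph of $G$, and the step defines a partial homomorphism $\tr(\delta)$ from $G$ to $H$, its \emph{trace}. A rule is \emph{expansive} if $r^-$ is an identity. An expansive step is a single pushout and has a total trace, so the SqPO and DPO approaches agree on it. A step \emph{reads} those elements of its instance that it does not delete, clone or merge.

A \emph{trail} is a finite sequence of consecutive steps. Its first and last graphs are its \emph{source} and \emph{target}. Isomorphisms of trails commute with all the arrows of the diagrams and are the identity on the rules, the source and the target.

\subsection{Switching of Rewrites}

\begin{definition}\label{def:switch}
Let $\delta_1\delta_2$ and $\varepsilon_2\varepsilon_1$ be trails from $G$ to $H$, where $\delta_i$ and $\varepsilon_i$ use the same left-linear rule. They \emph{differ by a switch} if
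\begin{align*}
m(\delta_2)&=\tr(\delta_1)\circ m(\varepsilon_2), & m^+(\delta_2)&=\tr(\varepsilon_1)\circ m^+(\varepsilon_2),\\
m(\varepsilon_1)&=\tr(\varepsilon_2)\circ m(\delta_1), & m^+(\varepsilon_1)&=\tr(\delta_2)\circ m^+(\delta_1),
\end{align*}
and $\tr(\delta_2)\circ\tr(\delta_1)=\tr(\varepsilon_1)\circ\tr(\varepsilon_2)$. The switch is \emph{one-sided} if at least one of $\delta_1$ and $\varepsilon_2$ only reads the nodes that their instances share. \emph{Switch equivalence}, written $\equiv$, is generated by isomorphisms of trails and by switches of two consecutive steps.
\end{definition}

This is the square of the local Church--Rosser theorem; compare \cite[Definition~3.3]{BCCG}. We have made the commutation of the traces explicit. We regard $\delta_i$ and $\varepsilon_i$ as the same step in two positions, and so follow a step through a sequence of switches. The one-sided switches that we use also pass the more restrictive pullback test for sequential independence of \cite[Section~2.2]{HO}, when the reading step is taken first.

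For a trail of expansive steps from $G$ to $H$, composing the traces gives an arrow $G\to H$ and, for every step, an arrow $R\to H$ from the right-hand side of its rule. We call these arrows the \emph{imprint} of the trail. The equations of Definition~\ref{def:switch} show that \emph{equivalent trails have the same imprint}. In particular, the image in $H$ of each element of each instance never changes.

\subsection{Hierarchies}

A \emph{hierarchy} \cite{HO} is a commuting diagram of graphs over a directed acyclic skeleton, rewritten by applying compatible rules at all its nodes. Any trail of graphs gives a trail of hierarchies over any finite non-empty skeleton. We place it at a node without outgoing edges, and put the empty graph and the empty rule everywhere else. This preserves reversibility and switches, taken node by node, so our lower bounds for graphs hold for hierarchies of every shape. In Subsection~\ref{ss:rollback} we use \emph{typed sets}, which are two-level hierarchies of sets whose upper level, the set of types, is never changed.

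\section{Universality of Switch Equivalence}\label{s:universal}

In this section we construct trails with a prescribed set of reorderings. We first reduce arbitrary conditions on linear orders to three kinds of local constraint. We then realize each constraint by a small rewriting gadget, and finally combine the gadgets into a single rule. We treat three settings together:
\begin{description}
\item[Setting A:] sets, with monic instances;
\item[Setting B:] multigraphs or simple graphs, with either monic or arbitrary instances;
\item[Setting C:] simple graphs, with monic instances.
\end{description}
Setting C is a special case of Setting B, but its gadgets will have an additional uniqueness property.

\subsection{Expressing Formulas with Local Constraints}

Two linear orders on a finite set are \emph{adjacent} if they differ by the exchange of two consecutive elements. Two solutions of a condition on orders are \emph{connected} if they are joined by a sequence of solutions, each adjacent to the next. We will often use the standard fact that the linear extensions of a finite partial order are all connected.

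\begin{definition}
An \emph{order formula} on a finite set $E$ is a conjunction of clauses, each a non-empty disjunction of atoms $a<b$ with $a,b\in E$ distinct. A \emph{constraint system} on a finite set $V$ of \emph{events} is a set of constraints of the forms
\[
\Seq(u,v)\colon\ u<v,\qquad
\After(w;u,v)\colon\ u<w\ \text{or}\ v<w,\qquad
\Before(w;u,v)\colon\ w<u\ \text{or}\ w<v,
\]
with $u,v,w$ distinct. Its \emph{degree} is the largest number of constraints in which one event occurs. In both cases a \emph{solution} is a linear order that satisfies all the conditions.
\end{definition}

Let $\Phi$ be an order formula on $E$. We discard the clauses that contain two opposite atoms $a<b$ and $b<a$. By repeating an atom, we ensure that every clause has at least two occurrences of atoms. For an occurrence $o$, let $a_o<b_o$ be its atom, and let $o'\neq o$ be the next occurrence in its clause, read cyclically.

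The events of the system $\Sigma(\Phi)$ are the elements of $E$ and four new events $p_o,c_o,x_o,y_o$ for every occurrence $o$. The \emph{block} of $a\in E$ is a fixed list consisting of all $c_o$ with $b_o=a$, then $a$, then all $p_o$ with $a_o=a$. We impose $\Seq$ on consecutive members of each block and, for every $o$, the constraints
\begin{equation}\label{e:constraints}
\After(c_o;p_o,x_o),\qquad \Seq(c_o,y_o),\qquad \Before(y_o;x_o,y_{o'}).
\end{equation}
The system has degree at most $4$, and each element of $E$ occurs in at most two constraints.

A \emph{witness set} for a solution $\sigma$ of $\Phi$ is a set $W$ of occurrences, all true in $\sigma$, that meets every clause. An order on the events is \emph{$(\sigma,W)$-normal} if it consists of the following four parts:
\begin{enumerate}
\item the events $x_o$ with $o\notin W$, in any order;
\item the blocks, in the order $\sigma$;
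\item the events $y_o$, in any order such that $y_o<y_{o'}$ whenever $o\notin W$;
\item the events $x_o$ with $o\in W$, in any order.
\end{enumerate}
The third part can be arranged because $W$ breaks the cycle of every clause. Normal orders are solutions of $\Sigma(\Phi)$. Indeed, for $o\in W$ we have $p_o<c_o$ and $y_o<x_o$, while for $o\notin W$ we have $x_o<c_o$ and $y_o<y_{o'}$. Let $\hat\sigma$ be a normal order for the set of all occurrences true in $\sigma$.

\begin{lemma}\label{l:local}
Every solution of $\Sigma(\Phi)$ restricts to a solution of $\Phi$ on $E$. If $\sigma$ and $\tau$ are connected solutions of $\Phi$, then $\hat\sigma$ and $\hat\tau$ are connected solutions of $\Sigma(\Phi)$.
\end{lemma}

\begin{proof}
Take a solution of $\Sigma(\Phi)$ and a clause. Let $o$ be the occurrence in this clause for which $y_o$ is latest. Then $y_o<y_{o'}$ fails, so \eqref{e:constraints} gives $c_o<y_o<x_o$, and hence $p_o<c_o$. The blocks give $a_o<p_o<c_o<b_o$, so the clause is satisfied.

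For fixed $\sigma$ and $W$, the normal orders are the linear extensions of a partial order, so they are connected. Suppose that $o\notin W$ is true in $\sigma$. In a $(\sigma,W)$-normal order we have $p_o<c_o$ and $y_o<y_{o'}$, so both constraints on $x_o$ hold wherever $x_o$ is placed. Sliding $x_o$ to the end gives a $(\sigma,W\cup\{o\})$-normal order. Thus every normal order for $\sigma$ is connected to $\hat\sigma$.

It remains to treat adjacent $\sigma$ and $\tau$, which differ by exchanging some $a$ and $b$. Let $W$ be the set of occurrences true in both. It meets every clause, since a clause that it missed would contain both $a<b$ and $b<a$. Starting from a $(\sigma,W)$-normal order, move the blocks of $a$ and $b$ across each other, one exchange at a time, preserving the order inside each block. No $o\in W$ has $\{a_o,b_o\}=\{a,b\}$, so $p_o<c_o$ holds throughout for every $o\in W$. All intermediate orders are therefore solutions, and the last one is $(\tau,W)$-normal.
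\end{proof}

\subsection{Gadgets}

\begin{definition}
A \emph{gadget} for a constraint $\kappa$ is a finite \emph{row} of trails of expansive steps, with a common source and target. Each trail has one step for every event of $\kappa$ (the \emph{ports}) and one for every member of a further set of events (the \emph{helpers}). We require the following.
\begin{enumerate}
\item[(G1)] Consecutive trails of the row differ by a switch.
\item[(G2)] Every solution of $\kappa$ is the order of the ports on exactly one non-empty interval of the row. Adjacent solutions occupy neighbouring intervals.
\item[(G3)] In every trail that has the same events, rules, source, target and imprint as the trails of the row, the order of the ports satisfies $\kappa$.
\end{enumerate}
\end{definition}

We write a trail as the word of its events, and keep the name of a node for its images in later graphs. All instances in the rows below are monic. In each row, consecutive words differ by exchanging two steps whose instances are carried along the traces, which gives (G1). Condition (G2) is read off the words, as the solutions of $\After(w;u,v)$ form the path $uwv,\ uvw,\ vuw,\ vwu$ and those of $\Before(w;u,v)$ form the path $uwv,\ wuv,\ wvu,\ vwu$. We check (G3) in each case.

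\paragraph{$\Seq(u,v)$, in all settings.} The source is empty, $u$ creates a node, and $v$ reads it. The row is the single trail $uv$. The step $v$ cannot be applied to the empty graph, which gives (G3).

\paragraph{$\After(w;u,v)$, in Settings A and B.} The source is empty. The port $u$ creates a node $n_0$, the port $v$ creates a node $n_1$, and a helper $\mu$ merges them. The port $w$ reads one node. We write $w_i$ when it reads $n_i$ before the merge. The row is
\[
u\,w_0\,v\,\mu,\quad u\,v\,w_0\,\mu,\quad u\,v\,\mu\,w,\quad v\,u\,\mu\,w,\quad v\,u\,w_1\,\mu,\quad v\,w_1\,u\,\mu .
\]
It uses the two ways of switching $\mu w$, as in \cite[Example~3.13]{BCCG}. Only $u$ and $v$ can be applied to the empty graph, so one of them precedes $w$.

\paragraph{$\Before(w;u,v)$, in Setting A.} The source has three nodes $n_0,n_1,n_2$. The port $u$ merges $n_0$ with $n_1$, the port $v$ merges $n_1$ with $n_2$, and $w$ reads $n_0$ and $n_2$. The row is $uwv,\ wuv,\ wvu,\ vwu$. Since instances are monic, each of $u$ and $v$ reduces the number of nodes by one, and $w$ needs two nodes. Hence $w$ cannot be last.

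\paragraph{$\Before(w;u,v)$, in Setting B.} The source has nodes $k,k_0,k_1,n_0,n_1$ and edges $k_0\to n_0$ and $k_1\to n_1$. The port $w$ creates a node $z$. A helper $\mu$ reads $z$ and merges $n_0$ with $n_1$. A helper $h$ adds an edge from $k$ to $n_0$ or $n_1$. We write $h_i$ when it adds $k\to n_i$ before the merge. The port $u$ reads the pattern $k_0\to n_0\leftarrow k$, and $v$ reads $k_1\to n_1\leftarrow k$. The row is
\begin{gather*}
h_0\,u\,w\,\mu\,v,\quad h_0\,w\,u\,\mu\,v,\quad w\,h_0\,u\,\mu\,v,\quad w\,h_0\,\mu\,u\,v,\quad w\,\mu\,h\,u\,v,\\
w\,\mu\,h\,v\,u,\quad w\,h_1\,\mu\,v\,u,\quad w\,h_1\,v\,\mu\,u,\quad h_1\,w\,v\,\mu\,u,\quad h_1\,v\,w\,\mu\,u .
\end{gather*}
In any trail with this imprint, the nodes $z,k,k_0,k_1$ are never merged, and every step matches them as above. In particular $\mu$ reads $z$, so $w$ precedes $\mu$. Before $\mu$, the nodes $n_0$ and $n_1$ are distinct, $n_i$ is the only successor of $k_i$, and at most one edge leaving $k$ is ever added. Hence $u$ and $v$ cannot both precede $\mu$, and one of them follows $w$. This argument does not use monicity, and it applies to both kinds of graph.

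\paragraph{$\After(w;u,v)$, in Setting C.} The source has two nodes $n,n'$ and no edge. Each of $u$ and $v$ adds the edge $n\to n'$; in a simple graph the second addition changes nothing. The port $w$ reads this edge. The row is $uwv,\ uvw,\ vuw,\ vwu$. As the source has no edge, $w$ cannot be first.

\paragraph{$\Before(w;u,v)$, in Setting C.} We take the gadget of Setting A and add, for each $i$, a node $k_i$ and an edge $k_i\to n_i$. Every step that matches $n_i$ also reads $k_i$ and this edge. The row is unchanged. The source has three nodes with an incoming edge, each of $u$ and $v$ reduces their number by one, and $w$ needs two of them. Hence $w$ cannot be last.

\subsection{Composition of Gadgets}

Fix a setting. Let $\rho$ be the disjoint union of four copies of every rule used in its three gadgets and of one more rule that reads a single node, the \emph{tag}. The rule $\rho$ is expansive and depends only on the setting.

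Let $\Sigma$ be a constraint system of degree at most $4$ on $V$. We take a separate gadget, with its own helpers, for every constraint. Let $A$ consist of $V$ and all the helpers. Each $e\in A$ takes part in at most four gadgets, and we assign to each of them a different summand of $\rho$ that is a copy of the rule used there by $e$. The remaining summands, which include the tag, form a rule $\rho_e$. We add a \emph{private gadget} for $e$. Its row consists of a single one-step trail, in which $e$ applies $\rho_e$ to the left-hand side of $\rho_e$ through the identity instance.

A \emph{schedule} is a linear order on $A$ together with one trail from each row whose steps occur in that order. A schedule determines a trail of $\rho$-steps from the disjoint union of all sources to the disjoint union of all targets. In it, the step $e$ performs the steps of $e$ in its gadgets and leaves the other gadgets unchanged. The name of a step can be recovered from the image of its tag in the target, so every equivalence between such trails respects the names.

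Pushouts are computed separately on the summands of a disjoint union. We therefore have the following principle.
\begin{quote}
$(*)$ Suppose that two schedules differ by exchanging consecutive events $e$ and $f$, by a switch of $e$ and $f$ in every gadget that contains both, and in nothing else. Then their trails differ by a switch.
\end{quote}
In particular, consecutive events that share no gadget can always be switched.

\begin{proposition}\label{p:realize}
Let $\Sigma$ be a constraint system of degree at most $4$ on $V$.
\begin{enumerate}
\item Every solution of $\Sigma$ is induced on $V$ by a schedule, computable in polynomial time.
\item Schedules that induce connected solutions have equivalent trails.
\item Every trail equivalent to the trail of a schedule induces a solution of $\Sigma$ on $V$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Given a solution $\pi$, use (G2) to choose in every row a trail whose ports are ordered as in $\pi$. Insert each helper into the gap of $\pi$ that follows the last port preceding it in that trail, or at the front if there is no such port. Keep the helpers of each gadget in their order.

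(2) First consider two schedules that induce the same solution $\pi$. In each gadget, their trails lie in the same interval of the row. A switch inside this interval exchanges a helper $h$ with another event $f$ of the gadget. The events between $h$ and $f$ in the schedule do not belong to this gadget, so they share no gadget with $h$. By $(*)$, we can slide $h$ next to $f$ and perform the switch. This changes neither $\pi$ nor the trail of any other gadget.

We may thus assume that the two schedules choose the same trail in every gadget. Their orders are then linear extensions of the partial order generated by $\pi$ and by these trails. Incomparable events share no gadget, so the trails of the two schedules are equivalent by $(*)$.

Now let a solution $\pi'$ be obtained from $\pi$ by exchanging an event $e$ with its successor $f$. In every gadget containing both, (G1) and (G2) provide two consecutive trails that follow $\pi$ and $\pi'$ respectively and differ by switching $e$ and $f$. Construct a schedule for $\pi$ as in (1), using the first of these trails in each such gadget. Any helpers inserted between $e$ and $f$ belong to gadgets without $f$, so we can move them past $f$. Then $(*)$ gives a switch to a schedule for $\pi'$. Together with the first case, this proves (2).

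(3) Such a trail has the same source, target and imprint as the trail of the schedule. Each of its graphs maps to the target, which is a disjoint union indexed by the gadgets. Taking preimages splits each graph accordingly. By the imprint, each summand of each step is matched inside the part of its own gadget. The trail therefore splits into one trail per gadget, with the source, target and imprint of that gadget. Condition (G3) shows that every constraint holds.
\end{proof}

For an order formula $\Phi$ with a solution $\sigma$, let $T_\sigma$ be the trail of a schedule of $\Sigma(\Phi)$ that induces $\hat\sigma$. It is computable in polynomial time, it has $O(|E|+|\Phi|)$ steps, and its source and target do not depend on $\sigma$. The elements of $E$ name some of its steps.

\begin{theorem}[Universality]\label{t:universal}
In each of Settings A, B and C, the fixed expansive rule $\rho$ has the following properties, for every order formula $\Phi$ on a finite set $E$ and all solutions $\sigma,\tau$ of $\Phi$.
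\begin{enumerate}
\item The orders induced on $E$ by the trails equivalent to $T_\sigma$ are exactly the solutions of $\Phi$ connected to $\sigma$.
\item $T_\sigma\equiv T_\tau$ if and only if $\sigma$ and $\tau$ are connected.
\end{enumerate}
In Setting A, all steps are reversible. In Setting B, both statements remain true if only one-sided switches are allowed. In Setting C, a trail equivalent to $T_\sigma$ is determined up to isomorphism by the order of its steps.
\end{theorem}

\begin{proof}
By Proposition~\ref{p:realize}(3) and Lemma~\ref{l:local}, every trail equivalent to $T_\sigma$ induces a solution of $\Phi$ on $E$. A switch either leaves this order unchanged or replaces it by an adjacent one. So only solutions connected to $\sigma$ occur. Conversely, if $\tau$ is connected to $\sigma$, then $\hat\tau$ is connected to $\hat\sigma$ by Lemma~\ref{l:local}, and $T_\tau\equiv T_\sigma$ by Proposition~\ref{p:realize}(2). This proves both statements.

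In Setting A we rewrite sets through monic instances, so every step is reversible.

In Setting B, two steps share nodes only in gadgets that contain both. Outside the private gadgets, only the helpers $\mu$ merge nodes. Such a helper has at most one gadget in common with any other event, and that event merges nothing there. Hence all the switches we have used are one-sided.

In Setting C, every node of the left-hand side of $\rho$ is matched either to a node that is never merged, or to the unique successor of a matched node $k_i$, which is never merged. The instance of a step is therefore determined by the imprint and the preceding part of the trail. By induction on the steps, the order determines the trail.
\end{proof}

\begin{corollary}\label{c:all}
In each of the three settings, a set $\Lambda$ of linear orders on a finite set $E$ is the set of orders into which some $E$-indexed family of steps of some $\rho$-trail can be switched if and only if $\Lambda$ is non-empty and connected.
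\end{corollary}

\begin{proof}
Necessity holds because a switch exchanges consecutive steps. For sufficiency, let $\Phi$ have the clause $(e_2<e_1)\vee\dots\vee(e_n<e_{n-1})$ for each order $e_1<\dots<e_n$ outside $\Lambda$. Its solutions are exactly the members of $\Lambda$, and Theorem~\ref{t:universal} applies.
\end{proof}

\begin{example}
The orders $abc,\ acb,\ cab,\ cba,\ bca$ form a path. Some trail therefore has three steps $a,b,c$, occurring in this order, that admit exactly these five orders. To bring $a$ after $b$, we must first exchange $b$ and $c$, even if we then wish to exchange them back. For linear DPO rules no pair of steps ever needs to be exchanged twice. Hiding steps does not change this, since it merely restricts the partial order.
\end{example}

\section{Causality in Audit Trails}\label{s:audit}

In this section we turn to the questions that an audit trail system has to answer. We first consider trails that may be reordered, and then trails in which updates may also be rolled back.

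\subsection{Audit Trails with Reordering}

For a fixed finite set of left-linear rules, we consider three decision problems. Trails are given explicitly, with all their graphs.

\paragraph{Equivalence.} Are two given trails switch equivalent?

\paragraph{Causality.} Given steps $e$ and $f$ of a trail, does $e$ precede $f$ however the trail is switched? A negative answer means that some reordering has a prefix that keeps $f$ and omits $e$.

\paragraph{Undo.} Can a given step be switched to the last position, so that it can be dropped while all other steps are kept?

\medskip
We use the following result \cite[Theorem~2.9 and Section~3.3]{GKMP}. Given a 3-CNF formula and two satisfying assignments $s$ and $t$, it is PSPACE-complete to decide whether $s$ can be turned into $t$ by flipping one variable at a time through satisfying assignments. We then say that $s$ and $t$ are connected.

\begin{theorem}\label{t:pspace}
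For every fixed finite set of left-linear rules on graphs, the three problems are in \emph{PSPACE}. For the rule $\rho$ of each of Settings A, B and C, Equivalence and Causality are \emph{PSPACE}-complete, and there are equivalent trails of arbitrarily large length $N$ that are $2^{\Omega(\sqrt N)}$ switches apart. For the rule $\rho$ of Setting C, Undo is \emph{PSPACE}-complete too.
\end{theorem}

\begin{proof}
In a trail of length $N$ with source $G$, all graphs have size at most $|G|+O(N)$, as nothing is cloned. An isomorphism or a switch between two such trails can be guessed and verified in polynomial time. We can thus explore an equivalence class non-deterministically in polynomial space. Savitch's theorem and the closure of PSPACE under complement give the upper bounds.

For the lower bounds, let $\psi$ be a 3-CNF formula with satisfying assignments $s$ and $t$. Let $E$ consist of its variables and two new elements $e$ and $f$. An order on $E$ \emph{encodes} the assignment in which $x$ is true exactly when $x<f$. Accordingly, we translate the literals $x$ and $\neg x$ into the atoms $x<f$ and $f<x$. Let $\Phi$ consist of the translated clauses of $\psi$ and, for every translated literal $\ell$ that is true in $t$, the clause $(e<f)\vee\ell$. Choose orders $\sigma_s$ and $\sigma_t$ that begin with $e$ and encode $s$ and $t$.

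Adjacent solutions of $\Phi$ encode satisfying assignments that differ in at most one variable. Conversely, the orders that begin with $e$ and encode a given satisfying assignment are solutions of $\Phi$. They are the linear extensions of a partial order, hence connected. A permitted flip of $x$ is performed by bringing $x$ next to $f$ and exchanging the two. Therefore $\sigma_s$ and $\sigma_t$ are connected exactly when $s$ and $t$ are. By Theorem~\ref{t:universal}(2), Equivalence is PSPACE-hard.

Every solution of $\Phi$ with $f<e$ encodes $t$, and in $\sigma_t$ we may slide $e$ to the end. So $\sigma_s$ is connected to a solution with $f<e$ exactly when $s$ and $t$ are connected. By Theorem~\ref{t:universal}(1), Causality is PSPACE-hard.

For Undo, add to $\Sigma(\Phi)$ a new event $g$ and the constraint $\After(e;g,f)$. The degree remains at most $4$. Start from the solution consisting of $g$ followed by $\hat\sigma_s$. If $g$ can be moved to the end, we reach a solution with $f<e$, so $s$ and $t$ are connected. Conversely, if they are connected, Lemma~\ref{l:local} lets us reach a solution with $f<e$ while keeping $g$ first, and then $g$ can slide to the end. Setting C has no helpers, so these events are all the steps of the trail. Proposition~\ref{p:realize} completes the reduction.

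For the distance we use the doubling construction of \cite{GKMP}. Let $\psi_1$ have one variable and no clause, with $s_1=0$ and $t_1=1$. Obtain $\psi_{i+1}$ from $\psi_i$ by adding variables $\alpha,\beta$, the clause $\alpha\vee\neg\beta$, and the clause $\neg\alpha\vee\beta\vee\ell$ for every literal $\ell$ true in $t_i$. Put $s_{i+1}=(s_i,0,0)$ and $t_{i+1}=(s_i,1,1)$. These assignments are connected, and every path between them passes through $(t_i,1,0)$. Hence $s_i$ and $t_i$ are at least $2^{i-1}$ flips apart, while $\psi_i$ has size $O(i^2)$. The corresponding trails have $O(i^2)$ steps, and each switch flips at most one variable.
\end{proof}

\begin{corollary}
In each of the three settings, unless $\mathrm{NP}=\mathrm{PSPACE}$, there is no polynomial-time map from $\rho$-trails to finite relational structures such that two trails with the same source and target are switch equivalent exactly when their structures are isomorphic.
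\end{corollary}

\begin{proof}
Isomorphism of finite structures is in NP, so such a map would put Equivalence in NP.
\end{proof}

\begin{remark}
The rule $\rho$ does not clone, so these results do not depend on how switching is extended to cloning rules. By Setting B, the lower bounds for Equivalence and Causality hold for every extension that, on expansive rules, allows all one-sided switches and nothing beyond Definition~\ref{def:switch}.
\end{remark}

\subsection{Audit Trails with Rollback}\label{ss:rollback}

An audit trail also applies rules in reverse, both to roll back and to pass from one version to another. We now work with typed sets and monic instances, where every step is reversible.

\begin{definition}
Let $\mathcal R$ be a finite set of left-linear rules. A \emph{history} is a trail whose rules belong to $\mathcal R$ or are reverses of rules in $\mathcal R$. \emph{Causal equivalence}, written $\approx$, is the least congruence for concatenation that contains isomorphisms and switches of $\mathcal R$-steps, and that identifies $\delta\delta^{-1}$ with the empty history for every forward or reverse step $\delta$.
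\end{definition}

Histories modulo $\approx$ form a groupoid. We write $\Hist(G)$ for the group of classes of histories from $G$ to itself.

Let $\Gamma$ be a finitely presented group. It is the fundamental group of a finite connected simplicial complex $\Delta$. After a barycentric subdivision we may assume that $\Delta$ is \emph{flag}: its faces are exactly the non-empty sets of pairwise adjacent vertices. We build a system that walks on these faces.

\paragraph{Rules.} There are types $\on_v$ and $\off_v$ for every vertex $v$ of $\Delta$, and three further types $\mathsf{token}$, $\mathsf{idle}$ and $\mathsf{busy}$. The set $\mathcal R$ has the following rules.
\begin{itemize}
\item For each vertex $v$, the linear rule $r_v$ deletes an element of type $\on_v$ and a token, and creates an element of type $\off_v$. It reads a second token and, for every vertex $w\neq v$ not adjacent to $v$, an element of type $\off_w$.
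\item The rule $r_*$ deletes an element of type $\mathsf{idle}$, creates one of type $\mathsf{busy}$, and merges two tokens.
\end{itemize}

\paragraph{States.} A \emph{state over} a face $S$ is a typed set with exactly the following elements. It has one element of type $\on_v$ for each $v\in S$ and one of type $\off_v$ for each $v\notin S$. It also has either one $\mathsf{idle}$ element and $|S|$ tokens, or one $\mathsf{busy}$ element and $|S|-1\geq1$ tokens. Let $G_S$ be the idle state over $S$ whose tokens are named $q_v$, for $v\in S$, and whose other elements are named by their types.

States are closed under all steps. The rule $r_v$ needs $v\in S$ and two tokens, and it leads to a state over the non-empty set $S\setminus\{v\}$. The rule $r_v^{-1}$ needs $v$ to lie outside $S$ and to be adjacent to all of $S$. It leads to a state over $S\cup\{v\}$, which is a face because $\Delta$ is flag. The rules $r_*^{\pm1}$ lead to a state over $S$. Thus only finitely many typed sets are reachable from a state, up to isomorphism. We fix a face $S_0$ and put $G=G_{S_0}$.

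\begin{theorem}\label{t:group}
For every finitely presented group $\Gamma$, the rules $\mathcal R$ and the typed set $G$ above are such that $\Gamma$ is a retract of $\Hist(G)$. That is, there are homomorphisms $\theta\colon\Gamma\to\Hist(G)$ and $\varphi\colon\Hist(G)\to\Gamma$ with $\varphi\circ\theta=\mathrm{id}$.
\end{theorem}

\begin{proof}
Let $\Delta'$ be the barycentric subdivision of $\Delta$. Its vertices are the faces of $\Delta$ and its simplices are the chains of faces. We identify $\Gamma$ with the edge-path group $\pi_1(\Delta',S_0)$.

\emph{Construction of $\varphi$.} Recording the face under each state, and ignoring the $r_*^{\pm1}$-steps, turns a history into an edge path in $\Delta'$. An isomorphism does not change this path, and a cancellation at most removes a backtrack. Consider now two histories of length two, with the same source and target, that use the same two rules in opposite orders.
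\begin{itemize}
\item If one of the rules is $r_*^{\pm1}$, the two paths are equal.
\item The two rules cannot concern the same vertex $v$. They would have to be $r_v$ and $r_v^{-1}$, and at most one of these applies to the common source.
\item If they concern distinct vertices $v$ and $w$, the four faces visited have the form $S$, $S\cup\{v\}$, $S\cup\{w\}$ and $S\cup\{v,w\}$. These span two triangles of $\Delta'$ with the common edge $S\subset S\cup\{v,w\}$. The two paths bound this disc, so they are homotopic.
\end{itemize}
Hence the homotopy class of the path is invariant under $\approx$, and it defines $\varphi$.

\emph{Construction of $\theta$.} For distinct vertices $v,w$ of a face $S$, let $\delta(S,v,w)\colon G_S\Rightarrow G_{S\setminus\{v\}}$ be the $r_v$-step that deletes $q_v$, reads $q_w$, and keeps the names of the surviving elements. We claim that its class does not depend on $w$.

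Let $u$ be a third vertex of $S$. Let $\mu$ and $\mu'$ be the $r_*$-steps that merge $q_w$ with $q_u$ in $G_S$ and in $G_{S\setminus\{v\}}$ respectively. Let $\varepsilon$ be the $r_v$-step between their targets that deletes $q_v$ and reads the merged token. Two one-sided switches give
\[
\delta(S,v,w)\,\mu'\ \approx\ \mu\,\varepsilon\ \approx\ \delta(S,v,u)\,\mu' .
\]
Appending the reverse of $\mu'$ and cancelling proves the claim. Write $\delta(S,v)$ for the common class.

Next let $v,w,u$ be distinct vertices of $S$. The steps $\delta(S,v,u)$ and $\delta(S,w,u)$ are linear, and neither deletes an element used by the other. Applied in the two possible orders, both reading $q_u$, they give histories that differ by a one-sided switch. Therefore
\begin{equation}\label{e:square}
\delta(S,v)\,\delta(S\setminus\{v\},w)=\delta(S,w)\,\delta(S\setminus\{w\},v)\qquad\text{whenever } |S|\geq3 .
\end{equation}
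For faces $S\supseteq S'$, let $\theta(S,S')$ be the class obtained by removing the vertices of $S\setminus S'$ one at a time. Since $S'$ is non-empty, \eqref{e:square} applies to any two consecutive removals, so this class does not depend on their order. It follows that $\theta(S,S')\,\theta(S',S'')=\theta(S,S'')$ whenever $S\supseteq S'\supseteq S''$. These are the defining relations of the edge-path groupoid of $\Delta'$. We thus obtain a homomorphism $\theta\colon\Gamma\to\Hist(G)$.

Finally, the edge path of $\theta(S,S')$ follows a chain of faces from $S$ to $S'$. It lies in one simplex of $\Delta'$, so it is homotopic to the edge from $S$ to $S'$. Hence $\varphi\circ\theta=\mathrm{id}$.
\end{proof}

\begin{corollary}\label{c:undecidable}
There are a finite set of left-linear rules on typed sets, all but one of them linear, and a typed set $G$ with finitely many reachable states up to isomorphism, such that it is undecidable whether a history from $G$ to $G$ is causally equivalent to the empty history. For this system, no algorithm assigns finite records to histories so that two histories receive the same record exactly when they are causally equivalent.
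\end{corollary}

\begin{proof}
By the Novikov--Boone theorem \cite{Nov,Boo}, some finitely presented group $\Gamma$ has an undecidable word problem. Fix a history representing $\theta(\gamma)$ for each of its generators $\gamma$. Concatenating these histories and their reverses translates words effectively into histories. As $\theta$ is injective, a word is trivial in $\Gamma$ exactly when its history is equivalent to the empty one. Computable records would decide this question.
\end{proof}

\begin{remark}
The construction of $\theta$ uses only one-sided switches. The construction of $\varphi$ uses only the fact that exchanged steps keep their rules. Theorem~\ref{t:group} and Corollary~\ref{c:undecidable} therefore remain true if we allow only one-sided switches. They also remain true if we add any further rule-preserving exchanges of two consecutive steps, including exchanges with the cloning rule $r_*^{-1}$.
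\end{remark}

\section{Conclusions}

We have determined which sets of orders arise when steps that may merge nodes are exchanged by classical switches and auxiliary steps are hidden. Already for one rule, they are all the non-empty connected sets. As a consequence, equivalence and causality are PSPACE-complete for a fixed rule, even when all steps are reversible. We have also shown that rollback makes equivalence undecidable for a fixed finite-state system. A tractable theory of causality for audit trails, of graphs or of hierarchies, must therefore restrict the rules or change the notion of equivalence.

Two questions remain for future work. The first is to classify the finite sets of rules for which switch equivalence is in NP; we have made no attempt to minimize $\rho$. The second is to find conditions on merging rules, weaker than forbidding any sharing of merged nodes, under which causal equivalence with rollback is decidable.

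\end{document}
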